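# Can accelerated proximal coordinate descent diverge on convex problems with a polyhedral regularizer?

Claude

*Autonomous unpublished manuscript*

***Abstract*— Chorobura, Glineur and Necoara proposed running the accelerated coordinate method APPROX with a nonseparable regularizer, using its proximal operator along one coordinate at a time. Coordinate methods are known to stall on such problems. We ask whether APPROX can do worse and run off to infinity. For polyhedral seminorms in at least three variables we prove a dichotomy. If the seminorm is separable, the error is $\mathcal O(1/k^2)$, as is known. If it is not, there is a smooth convex loss, giving a coercive objective, on which the function values grow like $k^2$ with high probability from an open set of starting points. For total variation, the loss can be that of logistic regression. Shortening the steps does not help: the probability of divergence then tends to one. No Lipschitz regularizer allows faster growth in expectation.**

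## I. INTRODUCTION

This paper concerns the stability of an accelerated coordinate method for the problem

$$F^*=\min_{x\in\mathbb R^n}F(x):=f(x)+\psi(x),\tag{1}$$

where $f$ is smooth and convex, and $\psi$ is convex and couples the variables. Typical examples are total variation (TV), $\|Ax\|_1$ and $\|x\|_\infty$.

**State of the art.** For separable $\psi$, APPROX has rate $\mathcal O(1/k^2)$ [2]. Without separability, coordinate descent may stop at a nonoptimal point that no single coordinate can improve, called a coordinate-wise minimizer [3], [4]. Convergence guarantees have been obtained by assuming that $\psi$ is smooth [5], or by modifying the method through the full proximal operator [6], dual variables [7] or extra descent steps [8].

In [1], APPROX is applied directly to nonseparable $\psi$. The resulting error bound contains an additional sum $S_k^\#$, which is conjectured to be bounded. The experiments use two losses and three regularizers, and show convergence for five of the six combinations. The sixth, logistic loss with TV, is not tested.

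Several other failures of momentum are known. Oracle errors accumulate in accelerated methods [9], [10], Nesterov's method can diverge with sampled gradients [11], and the heavy ball method can cycle [12]. In our setting all derivatives and proximal steps are exact, and the steps may be arbitrarily short. To our knowledge, the question of which regularizers can make APPROX diverge has not been studied.

**Contributions.**

(i) For every nonseparable polyhedral seminorm on $\mathbb R^n$, $n\ge3$, we construct a smooth convex $f$ such that $F$ is coercive and APPROX produces $F(x_k)\ge ck^2$ for all $k$, with high probability (Theorem 1). The unaccelerated method never increases $F$, so the failure is caused by acceleration.

(ii) For TV on any graph with at least three vertices and one edge, $f$ can be a logistic loss (Corollary 1).

(iii) The order $k^2$ is the largest possible (Proposition 1). On our instances $\mathbb E[S_k^\#]$ grows at least like $k^4$. We also show that the two logistic experiments of [1] could not have displayed this behaviour (Proposition 2).

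The proof uses the continuous-time view of acceleration [13], [14]. The idea of deducing divergence of a random process from an expanding fluid limit comes from queueing theory [15].

## II. PRELIMINARIES

Blocks are single coordinates, as in the experiments of [1]. We write $x^{(i)}$ for the entries of $x$ and $e_i$ for the coordinate vectors. The vector $x_J$ is obtained from $x$ by setting the entries outside $J$ to zero.

*Assumption 1:* The functions $f,\psi:\mathbb R^n\to\mathbb R$ are convex, (1) has a solution, and $|\nabla_if(x+de_i)-\nabla_if(x)|\le L_i|d|$ for all $x,d,i$.

The smallest valid constants are denoted by $\bar L_i$. We put $\|x\|_L^2=\sum_iL_i(x^{(i)})^2$ and $\operatorname{sp}(t)=\log(1+e^t)$. A *logistic loss* is a positive multiple of a finite sum $\sum_j\operatorname{sp}(\langle v_j,x\rangle)$. For this sum, $\bar L_i=\frac14\sum_j(v_j^{(i)})^2$.

A polyhedral seminorm has the form $\psi(x)=\max_{u\in\mathcal B}\langle u,x\rangle$, where $\mathcal B$ is a polytope symmetric about the origin. It is separable exactly when $\mathcal B$ is a box, that is, a product of possibly degenerate intervals.

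*Definition 1:* An edge of a polytope is *admissible* if its direction has at least two nonzero entries and at least one zero entry.

*Lemma 1:* Let $n\ge3$ and let $\mathcal B\subset\mathbb R^n$ be a polytope that is not a box. Then $\mathcal B$, or its projection onto some coordinate hyperplane, has an admissible edge.

*Proof:* First, a polytope whose edges are all parallel to axes is a box. Indeed, for $\sigma\in\{\pm1\}^n$, a vertex maximizing $\langle\sigma,u\rangle$ has outgoing edges only in directions $-\sigma^{(i)}e_i$. It therefore maximizes every $\sigma^{(i)}u^{(i)}$, and the polytope contains all corners of its bounding box.

Suppose that the conclusion fails. Then all projections of $\mathcal B$ onto coordinate hyperplanes are boxes. So is the face $\mathcal B'$ on which $u^{(1)}$ is maximal, since its edge directions have a zero entry. Projecting along $e_j$, $j\neq1$, shows that $\mathcal B'$ and $\mathcal B$ have the same range in every coordinate other than $1$ and $j$. Taking $j=2$ and $j=3$ covers all coordinates other than $1$. The same holds for the face on which $u^{(1)}$ is minimal. Hence $\mathcal B$ is a box, a contradiction. ∎

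## III. DIVERGENCE OF ALGORITHM APPROX

**Algorithm 1 (APPROX [1], [2]).** Start from $z_0=x_0$ and $\theta_0=1/n$. For $k\ge0$:

1. Put $y_k=(1-\theta_k)x_k+\theta_kz_k$.
2. Draw $i=i_k$ uniformly and independently of the past.
3. Put $z_{k+1}=z_k+d_k^{(i)}e_i$, where
$$d_k^{(i)}=\arg\min_{d\in\mathbb R}\Big\{\nabla_if(y_k)\,d+\frac{n\theta_kL_i}{2}d^2+\psi(z_k+de_i)\Big\}.$$
4. Put $x_{k+1}=y_k+n\theta_k(z_{k+1}-z_k)$ and $\theta_{k+1}=\frac12\big(\sqrt{\theta_k^4+4\theta_k^2}-\theta_k^2\big)$.

The iterates are unchanged if $f$, $\psi$ and the $L_i$ are multiplied by one positive constant. The method also commutes with diagonal changes of variables, when the $L_i$ are transformed accordingly.

### A. A change of time

Let $h_k=1/\theta_k$ and $A_k=h_k^2-h_k$. Then $h_0=n$, $\frac12\le h_{k+1}-h_k\le1$ and $A_{k+1}=h_k^2=A_k+h_k$. In particular,

$$k^2/4\le A_k\le(n+k)^2,\qquad A_{k+1}\le2A_k.\tag{2}$$

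Steps 1 and 4 become

$$A_{k+1}y_k=A_kx_k+h_kz_k,\qquad A_{k+1}x_{k+1}=A_{k+1}y_k+nh_k(z_{k+1}-z_k).\tag{3}$$

Thus, as in [2], $x_k=\sum_{l\le k}\gamma_k^lz_l$ for $k\ge1$, where $\gamma_k^0=0$, $A_k\gamma_k^k=nh_{k-1}$ and

$$A_k\gamma_k^l=nh_{l-1}-(n-1)h_l\ge h_l-n\ge0\qquad(1\le l<k).\tag{4}$$

The weights sum to one, so $x_k$ and $y_k$ are convex combinations of $z_0,\dots,z_k$. Since (4) does not depend on $k$,

$$\sum_{l<m}\gamma_k^l\le A_m/A_k\qquad(m\le k).\tag{5}$$

Suppose now that all $L_i$ equal $L$. Define

$$t_k=\frac{A_k}{n^2L},\qquad\Delta_k=t_{k+1}-t_k=\frac{\sqrt{t_{k+1}}}{n\sqrt L},\qquad Y_k=t_{k+1}y_k.$$

For every $i$, whether drawn or not, let $G_k^{(i)}=-d_k^{(i)}/(n\Delta_k)$. By optimality, $G_k^{(i)}$ is $\nabla_if(y_k)$ plus a subgradient of $\psi$ along $e_i$ at the *trial point* $z_k+d_k^{(i)}e_i$.

*Lemma 2:* Let $f$ and $\psi$ be Lipschitz. Then $Y_0=x_0/L$ and

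$$z_k=z_0-\sum_{l<k}\Delta_lG_l+M_k,\qquad Y_{k+1}=Y_k+\Delta_{k+1}z_{k+1}+n\Delta_k(z_{k+1}-z_k),\tag{6}$$

where $M_k$ is a martingale. For all $\varepsilon,R>0$,

$$\mathbb P\big(\|M_k\|\le\varepsilon(R+t_k)\ \ \forall k\big)\ge1-\frac{2\Gamma^2}{\varepsilon^2\sqrt{LR}},\tag{7}$$

where $\Gamma$ is a bound on $\|G_k\|$ that depends only on $n$ and the Lipschitz constants of $f$ and $\psi$.

*Proof:* The conditional mean of $z_{k+1}-z_k$ is $-\Delta_kG_k$. Together with (3), this gives (6). Moreover, $\mathbb E\|M_{k+1}-M_k\|^2\le n\Gamma^2\Delta_k^2$. The Hájek–Rényi–Chow inequality [16] states that, for positive nondecreasing $b_k$,

$$\mathbb P\Big(\sup_k\|M_k\|/b_k>\varepsilon\Big)\le\varepsilon^{-2}\sum_k\mathbb E\|M_{k+1}-M_k\|^2/b_{k+1}^2.$$

Take $b_k=R+t_k$ and use

$$\sum_k\frac{\Delta_k^2}{(R+t_{k+1})^2}\le\frac1{n\sqrt L}\int_0^\infty\frac{dt}{(R+t)^{3/2}}=\frac{2}{n\sqrt{LR}}.\qquad∎$$

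Equations (6) describe a particle with position $Y$ and velocity $z$. When $z$ lies on a kink of $\psi$, the coordinate steps can leave part of it frozen, even though the gradient opposes the motion. The particle then climbs without slowing down. We design $f$ so that this happens in a cycle of growing size.

### B. The loss

Assume until Section III-E that $\mathcal B$ has an admissible edge $[q-a,q+a]$. Scale $\psi$ so that $\|a\|=1$. Let $J$ be the support of $a$, and let $K\ne\emptyset$ be its complement. Let $\mathcal W$ be the open cone on which no vertex other than $q\pm a$ attains the maximum defining $\psi$. It meets $a^\perp$, and

$$\psi(x)=\langle q,x\rangle+|\langle a,x\rangle|\qquad(x\in\mathcal W).\tag{8}$$

Since $|J|\ge2$, we can choose $w\in\mathcal W\cap a^\perp$ with no zero entry and with $\|w_J\|=1$. This will be the approximate direction of escape. Put

$$p=w_J,\qquad\rho=\|w_K\|,\qquad r=w_K/\rho,\qquad b=r-\rho p.$$

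Then $a,p,r$ are orthonormal, $w=p+\rho r$ and $b\perp w$. Choose $\omega_1>0$, and then $\omega_0>0$, small enough that

$$\rho\omega_1<\min_{i\in J}|a^{(i)}|,\qquad2\omega_0<\omega_1,\qquad2\omega_0^2(1+2\rho^2)<\omega_1\mu_0,\tag{9}$$

where $\mu_0=(\omega_1-\omega_0)\rho^2$. Let $\mu=\mu_0-\nu$, with $\nu\in(0,\mu_0/2]$ to be fixed later. The three forces of the cycle are

$$g_0=\omega_0(\rho p-b),\qquad g_1=g_0+(\omega_0+\omega_1)b,\qquad g_2=g_1+\tfrac2\mu(b-\mu a).$$

Direct computation gives

$$\begin{gathered}
\langle a,g_0\rangle=\langle a,g_1\rangle=0,\quad\langle a,g_2\rangle=-2,\quad\langle r,g_0\rangle=-\omega_0,\quad\langle r,g_1\rangle=\omega_1,\\
\langle b,g_0\rangle=-\omega_0(1+2\rho^2),\quad\langle b,g_2\rangle>\langle b,g_1\rangle=\omega_1+\mu_0,\quad\langle p,g_2\rangle<\langle p,g_1\rangle<0.
\end{gathered}\tag{10}$$

Also $(g_0)_J=2\omega_0\rho p$ and $(g_1)_J=-(\omega_1-\omega_0)\rho p$. By (9),

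$$|g^{(i)}|<|a^{(i)}|\qquad\text{for all }i\in J\text{ and }g\in[g_0,g_1].\tag{11}$$

The function $\Phi(x)=\langle g_0-q,x\rangle+\psi(x)$ is positively homogeneous, and $\Phi(w)=\omega_0\rho>0$. Choose a polyhedral cone $\mathcal P=\{x:\langle v_j,x\rangle\le0\ \forall j\}$, with all $v_j\neq0$, that has $w$ in its interior. Take it so narrow that $\mathcal P\setminus\{0\}$ lies in $\mathcal W$, in $\{\Phi>0\}$ and in the open orthant of $w$. By compactness, after multiplying the $v_j$ by a large constant, $\Phi+\sum_j\max\{\langle v_j,\cdot\rangle,0\}$ is positive on the unit sphere. Define

$$f(x)=\langle g_0-q,x\rangle+\operatorname{sp}(\langle g_1-g_0,x\rangle)+\operatorname{sp}(\langle g_2-g_1,x\rangle)+\sum_j\operatorname{sp}(\langle v_j,x\rangle).\tag{12}$$

Since $\operatorname{sp}(t)\ge\max\{t,0\}$, there is $c_0>0$ such that

$$F(x)\ge c_0\|x\|\qquad\text{for all }x.\tag{13}$$

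Fix $\delta>0$ so that the nonzero points in the closure of the convex cone

$$\mathcal C=\{z:\|z-\langle p,z\rangle w\|<\delta\langle p,z\rangle\}$$

are interior to $\mathcal P$. The cone $\mathcal C$ does not depend on $\nu$.

Once $\nu$ is fixed, we append to the $v_j$ positive multiples of the vectors $-\operatorname{sign}(w^{(i)})e_i$, so that all $\bar L_i$ have a common value $\bar L$. This preserves (13). The gradient of the last sum in (12) tends to zero uniformly as $\langle p,x\rangle\to\infty$ within $\mathcal C$.

### C. The limiting motion

A *state* is a triple $\Sigma=(\xi,\zeta,z)\in\mathbb R\times\mathbb R\times\mathbb R^n$. The state of the algorithm is $\Sigma_k=(\langle b,Y_k\rangle,\langle a,Y_k\rangle,z_k)$. For any state, write

$$\eta=\xi-\mu\zeta,\qquad s=\langle p,z\rangle,\qquad[\Sigma]_R=(\xi/R^2,\zeta/R^2,z/R),$$

$$g=g_0+(g_1-g_0)\mathbf 1_{\{\xi>0\}}+(g_2-g_1)\mathbf 1_{\{\eta>0\}}.$$

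*Definition 2:* A *fluid path* is a locally Lipschitz curve of states with $z\in\mathcal C$, $\xi'=\langle b,z\rangle$ and $\zeta'=\langle a,z\rangle$, which obeys two rules.

- **(R1)** Almost everywhere on $\{\xi\eta\ne0\}$, we have $z_K'=-g_K$ and $\zeta''\ge-\langle a,g\rangle-1$. Where also $\zeta'\ne0$, we have $z'=-g-\operatorname{sign}(\zeta')a$.
- **(R2)** If $\eta<0$ on a closed interval and $\zeta'=0$ at its left end, then $z_J$ is constant on that interval.

Decompose $z=sw+\xi'r+\zeta'a+z_\perp$, with $z_\perp$ orthogonal to $a,p,r$. An *impact* is a state with $\eta=0$, $\zeta'=0$, $V:=\eta'>0$ and $H:=\xi>0$. It is determined by $(V,H,s,z_\perp)$. Introduce the positive constants

$$\Omega=\langle b,g_2\rangle+\mu,\quad\alpha=\frac{4\mu}{\Omega^2},\quad\beta=\frac2\Omega+\frac{2(\omega_1+\nu)}{\Omega^2},\quad\kappa=-\frac{2\langle p,g_1+g_2\rangle}{\Omega},\quad\lambda=\sqrt{1+2\nu\beta}.$$

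*Lemma 3:* Start from an impact with $H>\beta V^2$. As long as $z\in\mathcal C$, the rules determine the path uniquely up to the next impact, whose data are

$$(\lambda V,\ H+\alpha V^2,\ s+\kappa V,\ z_\perp).\tag{14}$$

During this cycle $s$ does not decrease, and $\|z-sw\|\le C_1\sqrt{V^2+H}+\|z_\perp\|$, with $C_1$ independent of $\nu$.

*Proof:* The functions $\xi$ and $\eta$ are continuously differentiable, and every zero met below is simple. Their signs just after each zero are therefore determined. There are three phases.

*Leaving the kink.* At first $\xi,\eta>0$, so $g=g_2$. Rule (R1) gives $\zeta''\ge1$, hence $\zeta'>0$ and $z'=-g_2-a$. Thus $\zeta''=1$ and $\eta''=-\Omega$. After time $\tau=2V/\Omega$ we have $\eta=0$, $\eta'=-V$ and $\zeta'=\tau$.

*Returning to the kink.* Now $z'=-g_1-a$. By (10), $\zeta''=-1$ and $\eta''=-\omega_1-\nu$. After a further time $\tau$, we reach $\zeta'=0$ and $\eta=-\beta V^2$. Throughout both phases $\xi=\eta+\mu\zeta\ge H-\beta V^2>0$, which justifies the forces used. The quantity $(\eta')^2+2(\omega_1+\nu)\eta$ equals $V^2$ during the second phase. At its end, therefore,

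$$(\eta')^2+2\omega_1\eta=\lambda^2V^2.\tag{15}$$

Over the two phases $\mu\zeta$ increases by $\mu\tau^2=\alpha V^2$, and $s$ increases by $\kappa V$.

*Staying on the kink.* By (R2), $z_J$ is frozen while $\eta<0$, and so are $s$ and $\zeta$. By (R1), $\xi''=\eta''$ equals $-\omega_1$ for $\xi>0$ and $\omega_0$ for $\xi<0$. Hence $\xi$ descends through zero and returns to zero with the opposite velocity. Relation (15) holds whenever $\xi\ge0$, so the final ascent reaches $\eta=0$ with speed $\lambda V$.

All accelerations lie in the span of $a,p,r$, which proves (14). In the first two phases $|\xi'|+|\zeta'|=\mathcal O(V)$. In the third, $(\xi')^2\le\lambda^2V^2+2\omega_1(H+\alpha V^2)$. The constants are uniform because $\mu_0/2\le\mu\le\mu_0$. ∎

*Lemma 4:* For small enough $\nu$, there are a closed ball $\mathcal U$ of states, a state $\Sigma_{\rm in}=(0,0,\bar z)$ and constants $T,s_0>0$ with the following properties. Each state in $\mathcal U\cup\{\Sigma_{\rm in}\}$ starts a fluid path defined for all time, and every fluid path from that state is a restriction of it. Along this path $s\ge2s_0$. Moreover, $[\Sigma(\bar t)]_{\bar R}\in\operatorname{int}\mathcal U$ for some $\bar t\in(0,T]$ and $\bar R\ge2$.

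*Proof:* In the variables $(H/V^2,s/V,z_\perp/V)$, the map (14) is a diagonal affine contraction. Its fixed point is $(H_*,s_*,0)$, where

$$H_*=\frac\alpha{\lambda^2-1},\qquad s_*=\frac\kappa{\lambda-1}.$$

It preserves the set $\mathcal Q$ of impacts satisfying

$$H_*/2<H/V^2<2H_*,\qquad s/V>s_*/2,\qquad\|z_\perp\|<V.$$

As $\nu\to0$, the constants $\alpha,\beta,\kappa$ have positive limits, so $H_*$ and $s_*$ are both of order $1/\nu$. Fix $\nu$ so that

$$H_*>2\beta,\qquad C_1\sqrt{1+2H_*}+1<\delta s_*/2.$$

By Lemma 3, a path from $\mathcal Q$ cycles forever and stays in $\mathcal C$.

*The ball.* Start at the impact $(1,H_*,s_*,0)$ and run the final ascent backwards for a short time $\tau_*$, keeping $\xi>0$ and $z\in\mathcal C$. Call the resulting state $\Sigma_*$. From any nearby state, (R1) gives $\zeta''=-\operatorname{sign}\zeta'$, so $\zeta'$ vanishes after the short time $|\zeta'|$. Then (R2) applies, and the path reaches an impact close to $(1,H_*,s_*,0)$.

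Let $\mathcal U$ be a ball about $\Sigma_*$ so small that these impacts lie in $\mathcal Q$ and have $\frac12\le V\le2$. After $j$ more cycles, the normalized data are within $\mathcal O(\lambda^{-j})$ of the fixed point, uniformly on $\mathcal U$. For a fixed large $j$, the impact speed $V$ is at least $2$. The state at time $\tau_*V$ before that impact, rescaled by $\bar R=V$, then lies in $\operatorname{int}\mathcal U$. The elapsed time is uniformly bounded.

*The initial state.* Take $\bar z=\bar sw-ur+va$, with $v=\sqrt{2H_*/\mu}$ and $u\ge\omega'v$, where $\omega'=\omega_0(1+2\rho^2)$. For $0<t<v$ we have $\xi,\eta<0$, $\zeta''=-1$ and $\xi''=\omega'$. At time $v$ the vector $z_J$ freezes, with $\mu\zeta=H_*$. The motion continues as in the third phase of Lemma 3. It reaches an impact with

$$V^2=(u-\omega'v)^2+\omega_0(2uv-\omega'v^2)-\omega_1\mu v^2,$$

provided that this expression is positive. By (9) it is negative at $u=\omega'v$, and it tends to infinity with $u$. Choose $u$ so that $V=1$. For large $\bar s$, the path stays in $\mathcal C$ and this impact lies in $\mathcal Q$. The argument used for the ball now applies, after enlarging $T$.

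On all these paths, $s$ is bounded below by a common positive constant. ∎

### D. The iterates follow the limiting motion

*Lemma 5:* There is $\varepsilon>0$ such that the following holds for every $L\ge\bar L$ and every run of Algorithm 1. Suppose that $k_0$ and $R\ge1/\varepsilon$ satisfy:

1. $z_l\in\mathcal C$ and $\langle p,z_l\rangle\ge1/\varepsilon$ for all $l\le k_0$;
2. $t_{k_0}\le TR$, and $\|M_k\|\le\varepsilon(R+t_k)$ for all $k$;
3. $[\Sigma_{k_0}]_R$ is within distance $\varepsilon$ of $\mathcal U\cup\{\Sigma_{\rm in}\}$.

Then there are $k_1>k_0$ and $R'\ge2R$ such that $[\Sigma_{k_1}]_{R'}\in\mathcal U$, $t_{k_1}\le2TR$, and

$$z_k\in\mathcal C,\qquad\langle p,z_k\rangle\ge s_0R\qquad(k_0\le k\le k_1).$$

*Proof:* Suppose not, and take counterexamples with $\varepsilon\to0$. Place $[\Sigma_k]_R$ at time $(t_k-t_{k_0})/R$, and interpolate by step functions on $[0,T]$.

In this window $t_{k+1}=\mathcal O(R)$, while $\Delta_k$ and all trial steps are $\mathcal O(\sqrt R)$. In (6), the martingale term is $o(R)$, and the terms $n\Delta_k(z_{k+1}-z_k)$ sum to $\mathcal O(R^{3/2})$. Since $G_k$ is bounded, the Arzelà–Ascoli theorem gives a subsequence converging uniformly to a Lipschitz curve. This curve starts in $\mathcal U\cup\{\Sigma_{\rm in}\}$ and satisfies $\xi'=\langle b,z\rangle$ and $\zeta'=\langle a,z\rangle$.

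Consider a closed initial interval on which the limit has $z\in\mathcal C$. Far enough along the subsequence, the corresponding $z_k$ and all trial points lie in $\mathcal C$. By hypothesis 1 and convexity, $y_k\in\mathcal C$ and $\langle p,y_k\rangle\to\infty$ uniformly. The last sum in (12) thus contributes $o(1)$ to $\nabla f(y_k)$. By (8),

$$G_k^{(i)}=\nabla_if(y_k)+q^{(i)}+\sigma_k^{(i)}a^{(i)},\qquad|\sigma_k^{(i)}|\le1.\tag{16}$$

Here $\sigma_k^{(i)}$ is the sign of $\langle a,\cdot\rangle$ at the trial point, whenever that value is nonzero.

*Rule (R1).* Recall that $y_k=Y_k/t_{k+1}$. On a compact interval where $\xi\eta\ne0$, the numbers $\langle b,y_k\rangle$ and $\langle b-\mu a,y_k\rangle$ therefore tend to infinity with the signs of $\xi$ and $\eta$. So $\nabla f(y_k)+q\to g$ uniformly. Using $a_K=0$ and $\sum_i\sigma_k^{(i)}(a^{(i)})^2\le1$ in (16), we obtain the first two assertions of (R1). Where $\zeta'\ne0$, all $\sigma_k^{(i)}$ eventually equal $\operatorname{sign}\zeta'$, which gives the third.

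*Rule (R2).* On a compact interval where $\eta<0$, the vector $\nabla f(y_k)+q$ is within $o(1)$ of $[g_0,g_1]$. By (11), for $i\in J$ the convex function

$$d\mapsto(\nabla_if(y_k)+q^{(i)})d+|\langle a,z_k\rangle+a^{(i)}d|$$

has its unique minimum at its kink. The step $d_k^{(i)}$ minimizes this function plus a positive multiple of $d^2$, locally and hence globally. It therefore lies between zero and the kink. When $i_k=i\in J$, this gives

$$|a^{(i)}|\,|d_k^{(i)}|=|\langle a,z_k\rangle|-|\langle a,z_{k+1}\rangle|.\tag{17}$$

Steps in $K$ leave $\langle a,z_k\rangle$ unchanged. If $\zeta'=0$ at the left end of the interval, summing (17) shows that the total variation of $(z_k)_J$ is $o(R)$. This proves (R2).

The limit is thus a fluid path as long as $z\in\mathcal C$. By Lemma 4 it never reaches the boundary of $\mathcal C$, and it agrees on $[0,T]$ with the path described there. Let $k_1$ be the last index with $t_{k_1}\le t_{k_0}+\bar tR$, and let $R'=\bar RR$. Uniform convergence now yields all the conclusions, a contradiction. ∎

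### E. The main result

*Theorem 1:* Let $n\ge3$ and let $\psi$ be a nonseparable polyhedral seminorm on $\mathbb R^n$. There are a function $f$, equal to a logistic loss plus a linear term, a nonempty open cone $\mathcal X$ and constants $c,C,R_0>0$ with the following properties. First, $F(x)\ge c\|x\|$ for all $x$. Second, for every $\ell\ge1$ and every $x_0\in\mathcal X$ with $\|x_0\|\ge R_0$, Algorithm 1 with $L_i=\ell\bar L_i$ satisfies

$$\mathbb P\Big(F(x_k)\ge\frac{c\,k^2}{\ell}\ \text{ for all }k\Big)\ge1-\frac{C}{\sqrt{\ell\,\|x_0\|}}.\tag{18}$$

*Proof:* We treat the two cases of Lemma 1.

*Case 1: $\mathcal B$ has an admissible edge.* Use the loss (12), with $L=\ell\bar L$, and take $\varepsilon$ from Lemma 5. Let $x_0=Rx$, where $x$ ranges over a small open ball about $\bar z$. These points form $\mathcal X$, and $R$ is comparable to $\|x_0\|$.

Work on the event in (7). Since $Y_0=x_0/L$ and $t_0\le1/L$, the hypotheses of Lemma 5 hold at $k_0=0$ once $R$ exceeds a threshold independent of $\ell$. We also require $s_0R\ge1/\varepsilon$. The conclusions of the lemma then imply its hypotheses for $(k_1,R')$. Applying it repeatedly gives

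$$\langle p,z_k\rangle\ge\frac{s_0}{2T}\,t_k\qquad\text{for all }k.$$

For $k\ge1$, let $m$ be the first index with $A_{m+1}>A_k/2$. By (5), the indices $l\ge m$ carry at least half of the weight in $x_k$. By (2), they satisfy $t_l\ge t_k/4$. Hence

$$\|x_k\|\ge\langle p,x_k\rangle\ge\frac{s_0t_k}{16T}\ge\frac{s_0k^2}{64Tn^2L}.$$

Now (13) and (7) give (18).

*Case 2: a projection of $\mathcal B$ has an admissible edge $E$.* Say that the projection is along $e_n$. Put

$$\psi_\chi(x)=\psi(x^{(1)},\dots,x^{(n-1)},\chi x^{(n)}).$$

By diagonal invariance, it suffices to prove the theorem for one $\psi_\chi$ with $\chi>0$. We treat it as a perturbation of $\psi_0$.

Let $a$ be a unit direction of $E$, so that $n\in K$. Write the vertices of $\mathcal B$ that project into $E$ as $q+\sigma_ja+\pi_je_n$, with $q\in E$. The function $\varphi(u)=\max_j(\sigma_ju+\pi_j)$ has a kink $u_0$. Shift $q$ along $a$ so that the two slopes at $u_0$ are opposite, and scale $\psi$ so that $\max_j\sigma_j=1$. Denote these two slopes by $\pm m_0$, with $m_0>0$, and put $m_1=-\min_j\sigma_j>0$.

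Let $\mathcal W$ be the open cone on which only these vertices attain the maximum defining $\psi_0$. Carry out Section III-B for $\psi_0$, with $w^{(n)}>0$ and with $m_0|a^{(i)}|$ in place of $|a^{(i)}|$ in (9) and (11). For small $\chi$, the function $f+\psi_\chi$ satisfies (13) with a smaller constant, and on $\mathcal C$ we have

$$\psi_\chi(x)=\langle q,x\rangle+\max_j\{\sigma_j\langle a,x\rangle+\chi\pi_jx^{(n)}\}.$$

In (R1), replace $\operatorname{sign}\zeta'$ by $-m_1$ when $\zeta'<0$. Lemmas 3 and 4 remain valid, because negative $\zeta'$ occurs only in the short initial motion near $\Sigma_*$. That motion now lasts $|\zeta'|/m_1$.

Add the hypothesis $\chi\le\varepsilon$ to Lemma 5, so that $\chi\to0$ in its proof. Formula (16) then holds with $-m_1\le\sigma_k^{(i)}\le1$ and an error $\mathcal O(\chi)$. Where $\zeta'\ne0$, the multipliers eventually take the corresponding extreme value. This gives (R1).

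For (R2), identity (17) holds with $\langle a,z\rangle-\chi u_0z^{(n)}$ in place of $\langle a,z\rangle$. Steps in $K$ change this quantity by a total of $\mathcal O(\chi R)=o(R)$, so (R2) follows as before.

Thus Lemma 5 holds for $\psi_\chi$ with a fixed small $\chi$, and the argument of Case 1 completes the proof. ∎

For separable $\psi$, every $f$ satisfying Assumption 1 gives $\mathbb E[F(x_k)-F^*]=\mathcal O(1/k^2)$ [2]. So, for $n\ge3$, a polyhedral seminorm keeps $\mathbb E[F(x_k)]$ bounded for all such losses and all starting points if and only if it is separable. Note also that the right side of (18) tends to one as the steps are shortened, with $f$ and $x_0$ fixed.

## IV. EXAMPLES AND UPPER BOUNDS

### A. Logistic regression with TV regularization

*Corollary 1:* Let $\psi(x)=\sum_{i<j}c_{ij}|x^{(i)}-x^{(j)}|$, where $n\ge3$ and the weights $c_{ij}\ge0$ are not all zero. Then Theorem 1 holds with $f$ a logistic loss, without a linear term.

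*Proof:* Here $\mathcal B$ is a sum of segments and has an edge parallel to some $e_i-e_j$, which is admissible. All its vertices are orthogonal to the vector $\mathbf 1$ of ones. Thus $\mathcal W\cap a^\perp$ is invariant under adding $\mathbf 1$, and $w$ can be taken arbitrarily close to $\mathbf 1/\sqrt2$.

In this limit $\rho\to\sqrt{(n-2)/2}$ and $\psi(w)\to0$, and the constants $\omega_0,\omega_1$ in (9) can be kept fixed. We may therefore assume that

$$\langle g_0-q,w\rangle=\omega_0\rho-\psi(w)>0.$$

Choose $\mathcal P$ so that $\langle g_0-q,\cdot\rangle$ is positive on $\mathcal P\setminus\{0\}$. Before equalizing the $\bar L_i$, replace the linear term in (12) by $\operatorname{sp}(\langle g_0-q,x\rangle)$. This increases $F$, and changes $\nabla f$ by a quantity that vanishes as $\langle p,x\rangle\to\infty$ in $\mathcal C$. The proof of Theorem 1 is unaffected. ∎

### B. The order of growth

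Put $\hat F_k=f(x_k)+\sum_l\gamma_k^l\psi(z_l)\ge F(x_k)$ and

$$D(z,u)=\sum_i\psi\big(z+(u-z)^{(i)}e_i\big)-(n-1)\psi(z)-\psi(u).$$

The proof of [1, Theorem 2] establishes

$$A_k\mathbb E[\hat F_k-F(u)]+\frac{n^2}2\mathbb E\|z_k-u\|_L^2\le C(u)+\sum_{j<k}h_j\mathbb E[D(z_j,u)],\tag{19}$$

where $C(u)=A_0(F(x_0)-F(u))+\frac{n^2}2\|x_0-u\|_L^2$. There $u$ is a coordinate-wise minimizer $x^\#$ and the last sum is $\mathbb E[S_k^\#]$, but the derivation uses no property of $u$.

The next bound follows the error accumulation argument of [9].

*Proposition 1:* Let Assumption 1 hold, let $x^*$ solve (1), and let $\psi$ be $\Lambda_i$-Lipschitz along $e_i$. With $\Lambda^2=\sum_i\Lambda_i^2/L_i$,

$$\mathbb E[F(x_k)-F^*]\le\frac{8C(x^*)}{k^2}+\frac{4\Lambda^2(n+k)^2}{n^2}.$$

*Proof:* We have $D(z,x^*)\le2\Lambda\|z-x^*\|_L$. Let

$$B_k=C(x^*)+2\Lambda\sum_{j<k}h_j\mathbb E\|z_j-x^*\|_L.$$

By (19), $\mathbb E\|z_k-x^*\|_L\le\sqrt{2B_k}/n$. Hence $\sqrt{B_{k+1}}\le\sqrt{B_k}+\sqrt2\Lambda h_k/n$, and summing gives $B_k\le2C(x^*)+4\Lambda^2A_k^2/n^2$. The claim follows from $\mathbb E[F(x_k)-F^*]\le B_k/A_k$ and (2). ∎

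The growth $k^2/\ell$ in Theorem 1 is therefore optimal in both $k$ and $\ell$. Whenever the right side of (18) is positive, $\mathbb E[F(x_k)]=\Theta(k^2)$. Inequality (19) then forces $\mathbb E[S_k^\#]\ge c'k^4$ for large $k$, for every fixed coordinate-wise minimizer $x^\#$. In particular, the boundedness conjectured in [1] fails for every nonseparable polyhedral seminorm with $n\ge3$.

### C. Logistic regression with $\ell_2$ or cubic regularization

*Proposition 2:* Let Assumption 1 hold, with $f$ bounded below and $\psi\ge\psi(0)=0$. If

$$\sum_i\psi(x-x^{(i)}e_i)\le\big(n-\tfrac12\big)\psi(x)\qquad\text{for all }x,\tag{20}$$

then $\sup_k\mathbb E[F(x_k)]<\infty$ for every starting point.

*Proof:* Condition (20) gives $D(z,0)\le\psi(z)/2$. By (4), $h_j/2\le\frac34A_k\gamma_k^j$ whenever $j<k$ and $h_j\ge3n$. The finitely many remaining indices contribute a constant. Thus (19) with $u=0$, together with convexity of $\psi$, gives

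$$\mathbb E\big[f(x_k)+\tfrac14\psi(x_k)\big]\le f(0)+\mathcal O(1/A_k).$$

Since $f$ is bounded below, the claim follows. ∎

The inequality $(1-t)^{3/2}\le(1-t)^{1/2}\le1-t/2$ on $[0,1]$ shows that $\|x\|$ and $\|x\|^3$ satisfy (20). This covers both logistic experiments of [1]. The nonseparable polyhedral norm $\|x\|_1+\|x\|_\infty$ also satisfies (20), so the linear term in Theorem 1 cannot be dropped in general.

## V. CONCLUSIONS

Among polyhedral seminorms in at least three variables, separability is necessary and sufficient for APPROX to be stable for every smooth convex loss. Without it, the worst-case order of the error changes from $k^{-2}$ to $k^2$. This already happens for logistic regression with TV, and with arbitrarily short steps.

The divergence is proved for specially constructed losses and an open set of starting points, and we make no claim about typical data. The construction does not cover two variables or quadratic losses. It also remains open to characterize the regularizers that are stable for all losses bounded below.
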